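# Generalized Procrustes Alignment: Hardness for Three Matrices and an 8/5-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Representations learned separately on different tasks, subjects or machines are often defined only up to an orthogonal transformation, and they must be aligned before they can be averaged. Generalized Procrustes analysis chooses the alignment with the smallest residual sum of squares. Two matrices can be aligned exactly by a singular value decomposition. For more matrices, the best worst-case guarantee we know of is the factor 2 obtained by using one input as a reference. To our knowledge, it was also unknown whether the problem is hard for any fixed number of matrices. We give a deterministic polynomial-time algorithm with approximation ratio 8/5. It computes a Bures–Wasserstein barycenter and keeps the leading principal components, and it also covers the reduced-dimension problem known as the shared response model. The underlying semidefinite relaxation has integrality gap 2, so the analysis compares directly with the unknown optimum. We then prove that the problem is NP-hard to approximate within an absolute constant factor greater than 1 for every number $K\ge 3$ of matrices.

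*Keywords: Procrustes analysis, representation alignment, shared response model, Bures–Wasserstein barycenter, semidefinite programming, hardness of approximation*

## 1 Introduction

### 1.1 Generalized Procrustes analysis (GPA)

Many unsupervised methods determine their output only up to a symmetry. A single direction has an arbitrary sign, and a matrix of factor loadings, eigenvectors or embeddings has an arbitrary orthogonal factor. When such a method is run on $K$ data sets, the outputs cannot be averaged until these choices have been made compatible.

Given $X_1,\dots,X_K\in\mathbb R^{m\times d}$, generalized Procrustes analysis (GPA) solves

$$
\min_{O_1,\dots,O_K\in \mathrm O(d)}\ \frac1{K^2}\sum_{k<l}\|X_kO_k-X_lO_l\|^2 , \tag{1}
$$

where the norm is the Frobenius norm. The case $K=2$ has a closed-form solution (Schönemann, 1966). The general case goes back to Gower (1975) and Ten Berge (1977), whose alternating methods are still standard. In machine learning, Procrustes alignment is used to combine brain recordings across subjects (Haxby et al., 2011), word embeddings across languages (Kementchedjhieva et al., 2018), and eigenspace estimates across machines (Charisopoulos et al., 2021). The shared response model of Chen et al. (2015) is the version in which the common template has fewer columns than the inputs.

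### 1.2 Approximation algorithms and barycenters

Existing theory for (1) falls into three groups.

The first group maximizes the agreement $\|\sum_kX_kO_k\|^2$. Nemirovski (2007) and So (2011) obtained dimension-dependent guarantees, and Naor et al. (2014) obtained a constant factor. Bandeira et al. (2016) rounded a smaller semidefinite program (SDP), with a ratio that equals $2/\pi$ for $d=1$ and tends to $(8/(3\pi))^2$ as $d$ grows. The residual in (1) is the total energy minus a multiple of the agreement. These results therefore give an additive error proportional to the agreement, which can be arbitrarily larger than the optimal residual.

The second group assumes that the inputs are noisy copies of one template. When the noise is small enough, the SDP is tight and simple iterations find the optimum (Won et al., 2022; Ling, 2023). These results do not cover arbitrary inputs.

The third group uses optimal transport. The Procrustes distance between $X$ and $Y$ equals the Bures–Wasserstein distance between $XX^\top$ and $YY^\top$ (Bhatia et al., 2019; Masarotto et al., 2019). Thus (1) asks for a barycenter of Gaussian measures subject to a rank constraint. Without that constraint the problem is convex and well understood (Knott and Smith, 1994; Agueh and Carlier, 2011; Chewi et al., 2020). Aligning every input to the best reference input gives ratio 2. This argument is folklore; see von Lindheim (2022) for its form for discrete measures. Wang and Xie (2025) improved the factor 2 to an approximation scheme for unconstrained discrete barycenters, but their method does not impose a rank constraint.

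On the negative side, (1) is NP-hard when $K$ is part of the input, because the case $d=1$ contains Max-Cut. That reduction says nothing for fixed $K$, when all sign patterns can be enumerated. The hardness theorem of Briët et al. (2017) concerns the noncommutative Grothendieck problem, which allows a much larger class of objectives.

As far as we know, two basic questions have remained open. Can the residual be approximated within a factor below 2? Can three matrices be aligned in polynomial time, exactly or to arbitrary relative accuracy?

### 1.3 Our contributions and paper structure

We answer both questions.

1. We give a deterministic algorithm with ratio $8/5$ for all $K$ and all dimensions. It applies to GPA and to the shared response model.
2. We show that the standard SDP has integrality gap exactly 2 for GPA. Hence no comparison with the SDP value can prove the first result. We also show that our algorithm's ratio on the general problem is at least $3/2$.
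3. We prove that there is an absolute constant $\varepsilon_0>0$ such that, for every $K\ge3$, approximating (1) within $1+\varepsilon_0$ is NP-hard.

Section 2 gives the problem, the algorithm and the theorems. Section 3 lists what remains open. All proofs are in the supplementary materials.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_*$ is the nuclear norm. The symbol $\mathbb E$ denotes the average over $k\in\{1,\dots,K\}$. We write $\mathrm{St}(p,d)$ for the set of $p\times d$ matrices with orthonormal columns, so that $\mathrm O(d)=\mathrm{St}(d,d)$. All projections are orthogonal.

## 2 Multi-matrix Alignment

### 2.1 Problem setting

The input consists of $X_1,\dots,X_K\in\mathbb R^{m\times p}$ and a target dimension $d\le p$. We assume $d\le m$, appending zero rows if necessary. An *alignment* is a tuple $O=(O_1,\dots,O_K)\in\mathrm{St}(p,d)^K$. Its residual is

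$$
\mathcal R(O)=\min_{C\in\mathbb R^{m\times d}}\mathbb E\|X_k-CO_k^\top\|^2=\mathbb E\|X_k\|^2-\|\mathbb E X_kO_k\|^2 , \tag{2}
$$

and the minimizing template is $C=\mathbb E X_kO_k$. Let $\mathrm{OPT}=\min_O\mathcal R(O)$. For $p=d$, the residual equals the objective in (1). For $d<p$, it is the least-squares objective of the shared response model.

For matrices $X,Y$ with $m$ rows, pad both with zero columns to a common width and set

$$
\operatorname{dist}^2(X,Y)=\min_{O\text{ orthogonal}}\|X-YO\|^2=\|X\|^2+\|Y\|^2-2\|X^\top Y\|_* .
$$

This is a pseudometric that depends only on $XX^\top$ and $YY^\top$. Define

$$
F(C)=\mathbb E\operatorname{dist}^2(X_k,C).
$$

Exchanging the two minimizations gives $\mathrm{OPT}=\min\{F(C):C\in\mathbb R^{m\times d}\}$.

### 2.2 Method

Let $X=K^{-1}[X_1,\dots,X_K]\in\mathbb R^{m\times Kp}$. We use the SDP of Bandeira et al. (2016), written in terms of the residual:

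$$
\mathrm{REL}=\min\Big\{\mathbb E\|X_k\|^2-\operatorname{tr}(X\Gamma X^\top):\ \Gamma\succeq0,\ \Gamma_{kk}=I_p\text{ for all }k\Big\}. \tag{3}
$$

Here $\Gamma_{kk}$ is the $k$-th diagonal block. Lemmas 1 and 2 below show that $\mathrm{REL}$ is the minimum of $F$ over templates with any number of columns. For an optimal $\Gamma$, the matrix $X\Gamma X^\top$ is therefore a Bures–Wasserstein barycenter of the matrices $X_kX_k^\top$.

> **Algorithm 1: Truncated barycenter**
>
> **Input:** $X_1,\dots,X_K$, dimension $d$, accuracy $\eta\ge0$.
>
> 1. Find a feasible $\widetilde\Gamma$ for (3) with value at most $\mathrm{REL}+\eta$.
> 2. Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $v_1,\dots,v_m$ of $X\widetilde\Gamma X^\top$.
> 3. Set $\widehat C=[\sqrt{\lambda_1}v_1,\dots,\sqrt{\lambda_d}v_d]$.
> 4. For each $k$, let $\widehat O_k\in\mathrm{St}(p,d)$ be a polar factor of $X_k^\top\widehat C$.
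>
> **Output:** $\widehat O=(\widehat O_1,\dots,\widehat O_K)$.

The feasible set of (3) is bounded and contains the strictly feasible point $I$. For rational inputs and $\eta>0$, Step 1 therefore takes time polynomial in the input length and $\log(1/\eta)$ (Grötschel et al., 1988). The other steps use singular value decompositions, which we treat as exact. Ties may be broken arbitrarily.

### 2.3 Theory

We start with the upper bound.

**Theorem 1 (Upper bound on the residual).** *For every input, Algorithm 1 satisfies*

$$
\sqrt{\mathcal R(\widehat O)}\ \le\ \sqrt{F(\widehat C)}\ \le\ \sqrt{\tfrac85\,\mathrm{OPT}}+3\sqrt{K\eta}.
$$

*In particular, $\mathcal R(\widehat O)\le\frac85\mathrm{OPT}$ when $\eta=0$. For any $\epsilon>0$, a residual of at most $\frac85\mathrm{OPT}+\epsilon$ is obtained in time polynomial in the input length and $\log(1/\epsilon)$.*

**Remark 1.** Theorem 1 is an approximate Eckart–Young theorem for barycenters: truncating an unconstrained barycenter to rank $d$ is within $8/5$ of the best rank-$d$ choice. It needs no noise model, spectral gap or bound on condition numbers. Steps 1 and 2 do not involve $d$, so one SDP solution serves every target dimension.

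The next theorem describes the limits of the relaxation and of the algorithm.

**Theorem 2 (Lower bounds for the relaxation and for Algorithm 1).**

*(i) If $p=d$, then $\mathrm{OPT}\le2\,\mathrm{REL}$. For each $K\ge2$ there is an instance with $p=d$, $\mathrm{REL}\le1$ and $\mathrm{OPT}\ge2-4/K-2/\sqrt K$.*

*(ii) For each $\sigma\in(0,1)$ there is an instance with $p=3$ and $d=2$ on which Algorithm 1 with $\eta=0$ has $\mathcal R(\widehat O)/\mathrm{OPT}\ge 3\sigma^2/(1+\sigma^2)$.*

Our last theorem applies to all polynomial-time algorithms.

**Theorem 3 (Computational lower bound).** *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed $K\ge3$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1+\varepsilon_0$ on rational inputs with $p=d$.*

We make three comments on these results.

- The transition occurs between two and three matrices. Two matrices are aligned by one singular value decomposition, while three admit no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
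- Theorems 1 and 2(i) are compatible because truncation loses as much as $\mathrm{REL}$ only when the optimum is itself well above $\mathrm{REL}$. For $\eta=0$, the proof shows
$$
F(\widehat C)\le\mathrm{REL}+\sum_{j>d}\lambda_j,\qquad \sum_{j>d}\lambda_j\le(\mathrm{OPT}-\mathrm{REL})+\tfrac35\,\mathrm{OPT}.
$$
The second inequality is the main new estimate.
- The reduction for Theorem 3 must store many Boolean variables in a single orthogonal matrix. Optimizing out the third rotation produces a nuclear norm, whose second-order expansion can encode a fixed number of commutation tests. Kazhdan's property (T) lets twelve such tests force the matrix to be close to a diagonal sign matrix.

## 3 Discussions

We have not determined the exact approximation threshold. It lies between $1+\varepsilon_0$ and $8/5$, and the constant $\varepsilon_0$ from our reduction is very small. By Theorem 2(ii), a ratio below $3/2$ for the general problem requires a different algorithm. Randomly mixing the eigenvectors near the truncation level is a natural candidate. Our results allow reflections and use squared distances. The versions over $\mathrm{SO}(d)$ and with unsquared distances are not covered.

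---

# Supplementary Materials

## S.1 Proof of Theorem 1

Throughout this section, $\beta=3/5$.

### S.1.1 Lemmas

Lemma 1 is the classical optimality condition for Gaussian barycenters (Knott and Smith, 1994; Agueh and Carlier, 2011), in a form that allows singular matrices. Lemma 2 is a matrix form of the duality computation behind the variance inequality of Chewi et al. (2020). We include both proofs. The new ingredient is Lemma 4.

**Lemma 1.** *There exist a matrix $Z$ with $m$ rows and $m\times m$ matrices $T_k\succeq0$ such that*

$$
\mathbb ET_k=I,\qquad \operatorname{dist}(X_k,T_kZ)=0\ \text{ for all }k,\qquad \mathbb E\|(T_k-I)Z\|^2=\mathrm{REL}.
$$

**Lemma 2.** *Let $T_k\succeq0$ with $\mathbb ET_k=I$. Let $Z$ and $C$ have $m$ rows, padded to the same width, and let $C_k=CO_k$ for any orthogonal matrices $O_k$. Then*

$$
\mathbb E\|T_kZ-C_k\|^2=\mathbb E\|(T_k-I)Z\|^2+\mathbb E\|T_k^{1/2}(Z-C_k)\|^2 .
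$$

Choosing the $O_k$ optimally, these two lemmas show that $F(C)\ge\mathrm{REL}$ for templates of every width, with equality at $Z$.

**Lemma 3.** *For $s\ge0$, define*

$$
\psi(s)=\min_{0\le x\le1}\Big\{s\,\frac{1-x}{1+x}+x\Big\}.
$$

*For every $g\in\mathbb R$ and $s\ge0$ there is $t\in\mathbb R$ with*

$$
g^2+2t(g-s)-t^2(\beta g+s)+\psi(s)\ \ge\ \tfrac83g-1 .
$$

**Lemma 4 (Rank inequality).** *Let $T_k\succeq0$ with $\mathbb ET_k=I$, and let $\mathcal Q\subseteq\mathbb R^m$ be a subspace of dimension $d$. Define positive semidefinite matrices $G_k$ by*

$$
u^\top G_ku=\min_{y\in\mathcal Q}\Big\{\beta\|T_ku-y\|^2+\|T_k^{1/2}(u-y)\|^2\Big\},
$$

*and put $G=\mathbb EG_k$. Then every projection $\Pi$ satisfies $\operatorname{tr}(G\Pi)\ge\operatorname{rank}\Pi-d$.*

The matrices $G_k$ are well defined because partial minimization of a nonnegative quadratic form over a subspace gives a nonnegative quadratic form.

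### S.1.2 Main proof of Theorem 1

Let $\widetilde Z=(X\widetilde\Gamma X^\top)^{1/2}$, and take $Z$ and $T_k$ from Lemma 1.

**Step 1: $\widetilde Z$ is an exact barycenter of nearby inputs.** Write $\widetilde\Gamma=WW^\top$, where $W$ has row blocks $W_k$ with $W_kW_k^\top=I_p$. Then $XW=\mathbb EX_kW_k$ and $\operatorname{dist}(XW,\widetilde Z)=0$. Hence

$$
F(\widetilde Z)\le\mathbb E\|X_kW_k-XW\|^2=\mathbb E\|X_k\|^2-\operatorname{tr}(X\widetilde\Gamma X^\top)\le\mathrm{REL}+\eta .
$$

After padding, let $\widetilde Z_k$ be a right orthogonal transform of $\widetilde Z$ closest to $T_kZ$. Lemmas 1 and 2 give $\mathbb E\|T_k^{1/2}(Z-\widetilde Z_k)\|^2\le\eta$. Since $T_k\preceq KI$,

$$
\mathbb E\operatorname{dist}^2(X_k,T_k\widetilde Z)\le\mathbb E\|T_k(Z-\widetilde Z_k)\|^2\le K\eta .
$$

Define $\widetilde F(C)=\mathbb E\operatorname{dist}^2(T_k\widetilde Z,C)$. By the triangle and Minkowski inequalities, every $C$ satisfies

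$$
\Big|\sqrt{F(C)}-\sqrt{\widetilde F(C)}\Big|\le\sqrt{K\eta}. \tag{S.1}
$$

**Step 2: the cost of truncation.** Put $V=\mathbb E\|(T_k-I)\widetilde Z\|^2$ and $Z'=\sum_{j\le d}\sqrt{\lambda_j}v_jv_j^\top$. We have $\operatorname{dist}(Z',\widehat C)=0$ and $\mathbb ET_k\widetilde Z=\widetilde Z$. Therefore

$$
\widetilde F(\widehat C)\le\mathbb E\|T_k\widetilde Z-Z'\|^2=V+\|\widetilde Z-Z'\|^2=V+\sum_{j>d}\lambda_j . \tag{S.2}
$$

**Step 3: comparison with any rank-$d$ template.** Let $C\in\mathbb R^{m\times d}$, and let $\mathcal Q$ be a $d$-dimensional subspace containing its columns. Pad $C$ to width $m$, and let $C_k$ be a right orthogonal transform of $C$ closest to $T_k\widetilde Z$. By Lemma 2,

$$
\widetilde F(C)=V+D,\qquad\text{where } D=\mathbb E\|T_k^{1/2}(\widetilde Z-C_k)\|^2 .
$$

Every column of $C_k$ lies in $\mathcal Q$. Applying the definition of $G_k$ column by column gives

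$$
\beta\widetilde F(C)+D\ \ge\ \operatorname{tr}(G\widetilde Z\widetilde Z^\top).
$$

Let $\Pi_j$ project onto $\operatorname{span}(v_1,\dots,v_j)$, and set $\lambda_{m+1}=0$. Then $\widetilde Z\widetilde Z^\top=\sum_j(\lambda_j-\lambda_{j+1})\Pi_j$. Use $G\succeq0$ for $j\le d$ and Lemma 4 for $j>d$ to obtain

$$
\operatorname{tr}(G\widetilde Z\widetilde Z^\top)\ge\sum_{j>d}(\lambda_j-\lambda_{j+1})(j-d)=\sum_{j>d}\lambda_j .
$$

Together with (S.2), this gives

$$
\widetilde F(\widehat C)\le V+D+\beta\widetilde F(C)=\tfrac85\widetilde F(C).
$$

**Step 4: conclusion.** Take $C$ with $F(C)=\mathrm{OPT}$ and apply (S.1) twice:

$$
\sqrt{F(\widehat C)}\le\sqrt{\tfrac85}\Big(\sqrt{\mathrm{OPT}}+\sqrt{K\eta}\Big)+\sqrt{K\eta}\le\sqrt{\tfrac85\mathrm{OPT}}+3\sqrt{K\eta}.
$$

The polar factors satisfy $\|X_k-\widehat C\widehat O_k^\top\|=\operatorname{dist}(X_k,\widehat C)$, so $\mathcal R(\widehat O)\le F(\widehat C)$. Since $\mathrm{OPT}\le\mathbb E\|X_k\|^2$, the last assertion of the theorem follows by choosing $\eta$ with $\log(1/\eta)$ polynomial in the input length and $\log(1/\epsilon)$. ∎

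### S.1.3 Proofs of lemmas

*Proof of Lemma 1.* The dual of maximizing $\operatorname{tr}(X\Gamma X^\top)$ in (3) is to minimize $\operatorname{tr}\Lambda$ over block-diagonal matrices $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_K)\succeq X^\top X$. Both programs are strictly feasible. Hence there are optimal solutions $\Gamma=WW^\top$ and $\Lambda$, and they satisfy $(\Lambda-X^\top X)W=0$.

Set $Z=XW=\mathbb EX_kW_k$. The $k$-th block of the last equation reads $\Lambda_kW_k=X_k^\top Z/K$. Define

$$
T_k^0=K^{-1}X_k\Lambda_k^{+}X_k^\top\succeq0,
$$

where $+$ denotes the pseudoinverse. Since $\Lambda_k\succeq X_k^\top X_k/K^2$, we have $\ker\Lambda_k\subseteq\ker X_k$. Thus

$$
T_k^0Z=X_k\Lambda_k^+\Lambda_kW_k=X_kW_k .
$$

Also, $X^\top X\preceq\Lambda$ implies $\|X(\Lambda^{+})^{1/2}\|_{\rm op}\le1$, so $\mathbb ET_k^0=X\Lambda^+X^\top\preceq I$. The matrix $J=I-\mathbb ET^0_k$ is therefore positive semidefinite, and $JZ=0$.

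Put $T_k=T_k^0+J$. Then $\mathbb ET_k=I$ and $T_kZ=X_kW_k$, which is at distance zero from $X_k$. Finally,

$$
\mathbb E\|X_kW_k-Z\|^2=\mathbb E\|X_k\|^2-\|Z\|^2=\mathrm{REL}. \qquad∎
$$

*Proof of Lemma 2.* We have $\mathbb E\|(T_k-I)Z\|^2=\mathbb E\|T_kZ\|^2-\|Z\|^2$. Since $C_kC_k^\top=CC^\top$ does not depend on $k$,

$$
\mathbb E\|T_k^{1/2}(Z-C_k)\|^2=\|Z\|^2-2\mathbb E\langle T_kZ,C_k\rangle+\|C\|^2 .
$$

Adding the two identities proves the claim. ∎

*Proof of Lemma 3.* For fixed $t$, minimize the left side minus the right side over $g$. The result is

$$
h_t(s)=1-\Big(\frac43-t+\frac{3t^2}{10}\Big)^2+\psi(s)-(2t+t^2)s .
$$

It suffices to find, for each $s$, a value of $t$ with $h_t(s)\ge0$.

The function $\psi$ is a minimum of nondecreasing affine functions, so it is concave and nondecreasing, and $\psi(0)=0$. Moreover,

$$
s\frac{1-x}{1+x}+x=\frac{2s}{1+x}+(1+x)-s-1\ge2\sqrt{2s}-s-1 .
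$$

Hence $\psi(18/25)\ge17/25$ and $\psi(8/9)\ge7/9$. By concavity, on a bounded interval it is enough to check the endpoints.

- For $0\le s\le18/25$, take $t=2/5$. Then $h_t(s)\ge0.036+\psi(s)-0.96s$. The endpoint values are at least $0.036$ and $0.024$.
- For $18/25\le s\le8/9$, take $t=1/5$. Then $h_t(s)\ge-0.312+\psi(s)-0.44s$. The endpoint values are at least $0.051$ and $0.074$.
- For $s\ge8/9$, take $t=0$. Then $h_t(s)=\psi(s)-7/9\ge0$ by monotonicity. ∎

*Proof of Lemma 4.* Let $r=\operatorname{rank}\Pi-d$. We may assume $r>0$. The space $\operatorname{range}(\Pi)\cap\mathcal Q^\perp$ has dimension at least $r$. Let $U$ project onto an $r$-dimensional subspace of it, let $Q$ project onto $\mathcal Q$, and put

$$
B=\Pi-U,\qquad N=I-U-Q .
$$

Both are projections, $B$ has rank $d$, and $BU=0$. None of these matrices depends on $k$.

Fix $k$ and write $T=T_k$. By the singular value decomposition, $\operatorname{range}(U)$ has an orthonormal basis $u_1,\dots,u_r$ for which the vectors $QTu_i$ are mutually orthogonal. Define

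$$
g_i=u_i^\top Tu_i,\qquad s_i=\|QTu_i\|^2,\qquad n_i=NTu_i .
$$

If $s_i>0$, put $q_i=QTu_i/\sqrt{s_i}$ and $x_i=1-\|Bq_i\|^2\in[0,1]$. If $s_i=0$, put $x_i=0$. All these quantities depend on $k$.

*(a) The directions $u_i$.* For $y\in\mathcal Q$, let $z=y-QTu_i$. Then

$$
\|Tu_i-y\|^2\ge g_i^2+\|n_i\|^2+\|z\|^2,\qquad \langle Tu_i,u_i-y\rangle=g_i-s_i-\langle QTu_i,z\rangle .
$$

For any $t_i\in\mathbb R$, the inequality $\|a\|^2\ge2\langle a,b\rangle-\|b\|^2$ gives

$$
\begin{aligned}
\|T^{1/2}(u_i-y)\|^2&\ge2\beta t_i\langle Tu_i,u_i-y\rangle-\beta^2t_i^2g_i,\\
\beta\|z\|^2&\ge2\beta t_i\langle QTu_i,z\rangle-\beta t_i^2s_i .
\end{aligned}
$$

The terms that are linear in $z$ cancel when these are added. Therefore

$$
u_i^\top G_ku_i\ge\beta\Big[g_i^2+\|n_i\|^2+2t_i(g_i-s_i)-t_i^2(\beta g_i+s_i)\Big]. \tag{S.3}
$$

*(b) The range of $B$.* Every vector $b$ satisfies $b^\top G_kb\ge\beta\|(I-Q)Tb\|^2$. Since $T$ is symmetric,

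$$
\operatorname{tr}(G_kB)\ge\beta\big(\|UTB\|^2+\|NTB\|^2\big)=\beta\Big(\sum_i\|BTu_i\|^2+\|NTB\|^2\Big).
$$

By Jensen's inequality and $\operatorname{tr}B=\operatorname{tr}Q=d$,

$$
\mathbb E\|NT_kB\|^2\ge\|NB\|^2=d-\operatorname{tr}(QB)=\operatorname{tr}\big(Q(I-B)\big).
$$

For each $k$, the last trace is at least $\sum_ix_i$, because the $q_i$ are orthonormal vectors in $\mathcal Q$. Hence

$$
\operatorname{tr}(GB)\ge\beta\,\mathbb E\sum_i\big(\|BTu_i\|^2+x_i\big). \tag{S.4}
$$

*(c) Linking the two parts.* We claim that

$$
\|BTu_i\|^2+\|n_i\|^2+x_i\ge\psi(s_i). \tag{S.5}
$$

This is clear if $s_i=0$, and also if $x_i=1$ because $\psi\le1$. Otherwise let $w=Bq_i$. Then $\|w\|^2=\langle w,q_i\rangle=1-x_i$. Since $Nq_i=0$,

$$
\|Nw\|^2\le\|w\|^2-\langle w,q_i\rangle^2=x_i(1-x_i).
$$

From $Tu_i=UTu_i+\sqrt{s_i}\,q_i+n_i$, $Uw=0$ and $Bw=w$, we get

$$
\sqrt{s_i}\,(1-x_i)=\langle w,BTu_i\rangle-\langle Nw,n_i\rangle .
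$$

The Cauchy–Schwarz inequality now gives

$$
s_i(1-x_i)^2\le(1-x_i)(1+x_i)\big(\|BTu_i\|^2+\|n_i\|^2\big),
$$

which implies (S.5).

*(d) Conclusion.* Combine (S.3)–(S.5), choosing each $t_i$ by Lemma 3. Since $\mathbb E\sum_ig_i=\operatorname{tr}(U\,\mathbb ET_k)=r$,

$$
\operatorname{tr}(G\Pi)=\operatorname{tr}(GU)+\operatorname{tr}(GB)\ge\beta\,\mathbb E\sum_{i=1}^r\Big(\frac83g_i-1\Big)=\frac35\cdot\frac53\,r=r. \qquad∎
$$

## S.2 Proof of Theorem 2

**Part (i).** When $p=d$, each input is a feasible template. With $Z$ and $T_k$ from Lemma 1,

$$
\mathrm{OPT}\le\frac1K\sum_lF(X_l)\le\frac1{K^2}\sum_{k,l}\|T_kZ-T_lZ\|^2=2\,\mathrm{REL}.
$$

For the lower bound, let $X_k\in\mathbb R^{K\times(K-1)}$ be $I_K$ with its $k$-th column deleted. Then $\mathrm{REL}\le F(I_K)\le1$, so $\mathrm{OPT}\le2$.

Take an optimal alignment, and put $Y_k=X_kO_k$ and $C=\mathbb EY_k$. We have $Y_kY_k^\top=I-e_ke_k^\top$. Thus every row of $C$ has norm at most 1, and $\|C\|^2=K-1-\mathrm{OPT}\ge K-3$ by (2).

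Since $C$ has only $K-1$ columns, there is a unit vector $u$ with $u^\top C=0$. Using $uu^\top+e_ke_k^\top\preceq(1+|u_k|)I$, we obtain

$$
\|Y_k-C\|^2\ge\frac{1-u_k^2+\|e_k^\top C\|^2}{1+|u_k|}\ge1-u_k^2+\|e_k^\top C\|^2-2|u_k| .
$$

Averaging over $k$ gives

$$
\mathrm{OPT}\ge1-\frac1K+\frac{K-3}K-\frac2{\sqrt K}=2-\frac4K-\frac2{\sqrt K}.
$$

**Part (ii).** Let $K=2$ and $X_\pm=T_\pm Z$, where

$$
T_\pm=\begin{pmatrix}1&\pm\sigma&0\\ \pm\sigma&1&0\\0&0&1\end{pmatrix},\qquad Z=\operatorname{diag}(1,1,\sigma).
$$

The matrices $T_\pm$ are positive definite and average to $I$. By Lemma 2, every unconstrained minimizer $C$ of $F$ has $CC^\top=Z^2$. Up to a common right orthogonal factor, Algorithm 1 therefore returns $\widehat O_\pm=[e_1,e_2]$. By (2), its residual is $(2+3\sigma^2)-2=3\sigma^2$.

The alignment $O_\pm=[(e_1\pm\sigma e_2)/\sqrt{1+\sigma^2},\ e_3]$ has template $[\sqrt{1+\sigma^2}\,e_1,\ \sigma e_3]$. Its residual is $1+\sigma^2$, which proves the claim. ∎

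## S.3 Proof of Theorem 3

In this section, $c_0,c_1,\dots$ are positive absolute constants. We first describe the reduction with real entries and round them at the end.

### S.3.1 Lemmas

We use two published results.

**Lemma 5 (Berman and Karpinski, 1999; Alimonti and Kann, 2000).** *There is $c_0>0$ such that it is NP-hard to estimate, within additive error $c_0\nu$, the maximum cut of a simple graph with $\nu$ vertices and maximum degree 3.*

For $a\ne b$ in $\{1,2,3\}$ and $f\in\mathbb F_2[z]$, let $e_{ab}(f)$ be the $3\times3$ identity matrix with $f$ added in position $(a,b)$. These matrices generate the group $\mathcal G=\mathrm{EL}_3(\mathbb F_2[z])$. For distinct $a,b,c$ we have $[e_{ab}(f),e_{bc}(f')]=e_{ac}(ff')$. It follows that $\mathcal G$ is generated by the twelve involutions $e_{ab}(1)$ and $e_{ab}(z)$, which we call $\gamma_1,\dots,\gamma_{12}$.

**Lemma 6 (Property (T); a special case of Ershov and Jaikin-Zapirain, 2010).** *There is $\kappa>0$ such that, for every finite-dimensional orthogonal representation $\pi$ of $\mathcal G$ and every vector $v$,*

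$$
\sum_{a=1}^{12}\|\pi(\gamma_a)v-v\|^2\ge\kappa\|v-\bar v\|^2,
$$

*where $\bar v$ is the projection of $v$ onto the invariant vectors.*

We will apply Lemma 6 to the conjugation action on matrices. This way of obtaining a spectral gap and separating inequivalent representations is known from operator algebras and quantum expanders (Wassermann, 1991; Harrow, 2008; Pisier, 2014).

**Lemma 7.** *There is $c_1>0$ for which the following is NP-hard. Given symmetric $n\times n$ matrices $A_1,\dots,A_{13}$ and $B_1,\dots,B_{13}$ of operator norm at most 1, estimate within additive error $c_1n$ the maximum over $U\in\mathrm O(n)$ of*

$$
H(U)=\sum_{a=1}^{13}\operatorname{tr}(U^\top A_aUB_a).
$$

**Lemma 8.** *There are absolute constants $\tau_0,c_2>0$ with the following property. Given matrices as in Lemma 7 and $0<\tau\le\tau_0$, one can construct $L,M\in\mathbb R^{26n\times n}$, $R\in\mathbb R^{26n\times26n}$ and numbers $b_1,b_2$ such that*

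$$
\|\tau L\|_{\rm op}\le1,\qquad\|[\tau M,\ R]\|_{\rm op}\le13,
$$

*and, for every $U\in\mathrm O(n)$, the matrix $W(U)=[\tau(LU+M),\ R]$ satisfies*

$$
\|W(U)\|^2=b_1,\qquad\Big|\|W(U)\|_*-b_2-\tau^4H(U)\Big|\le c_2\tau^6n .
$$

*The construction uses only arithmetic and square roots of positive semidefinite matrices.*

**Lemma 9.** *Let $O\in\mathrm O(n+n')$ have blocks $O_{11},O_{12},O_{21},O_{22}$, with $O_{22}$ of size $n'\times n'$. Put $\xi^2=n'-\operatorname{tr}O_{22}$. Then some $U\in\mathrm O(n)$ satisfies $\|O-\operatorname{diag}(U,I)\|^2\le6\xi^2$.*

### S.3.2 Main proof of Theorem 3

Start with an instance of Lemma 7 and apply Lemma 8. For a constant $\omega$ to be chosen, define three $52n\times27n$ matrices:

$$
X_1=\begin{pmatrix}\tau M&R\\0&\omega I\end{pmatrix},\qquad X_2=\begin{pmatrix}\tau L&0\\0&\omega I\end{pmatrix},\qquad X_3=\begin{pmatrix}0&I\\0&0\end{pmatrix}.
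$$

Each identity block has size $26n$. Let

$$
\mathcal M=\max_{O_1,O_2,O_3\in\mathrm O(27n)}\|X_1O_1+X_2O_2+X_3O_3\|^2 .
$$

**Step 1: $\mathcal M$ determines $\max H$.** By right invariance we may take $O_1=I$. Write $O=O_2$ and $\xi^2=26n-\operatorname{tr}O_{22}$ with $\xi\ge 0$. The upper row block of $X_1+X_2O$ is

$$
W_O=[\tau M,\ R]+[\tau L,\ 0]\,O,
$$

and the lower row block has squared norm $\omega^2(104n-2\xi^2)$. Maximizing over $O_3$ adds $\|X_3\|^2+2\|X_3^\top(X_1+X_2O)\|_*=26n+2\|W_O\|_*$. Hence

$$
\mathcal M=(104\omega^2+26)n+\max_{O}\big\{\varphi(O)-2\omega^2\xi^2\big\},\qquad\varphi(O)=\|W_O\|^2+2\|W_O\|_* .
$$

The matrix $W_O$ has $26n$ rows and operator norm at most 14, and $\|W_O-W_{O'}\|\le\|O-O'\|$. Thus $\varphi$ is $30\sqrt{26n}$-Lipschitz on $\mathrm O(27n)$. With $U$ from Lemma 9,

$$
\varphi(O)-2\omega^2\xi^2\le\varphi(\operatorname{diag}(U,I))+30\sqrt{156n}\,\xi-2\omega^2\xi^2\le\varphi(\operatorname{diag}(U,I))+\frac{c_3n}{\omega^2}.
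$$

Conversely, $O=\operatorname{diag}(U,I)$ has $\xi=0$ and $W_O=W(U)$. Put $b_3=(104\omega^2+26)n+b_1+2b_2$. Lemma 8 gives

$$
\Big|\mathcal M-b_3-2\tau^4\max_UH(U)\Big|\le\Big(2c_2\tau^6+\frac{c_3}{\omega^2}\Big)n .
$$

Fix a small rational $\tau$, and then a large integer $\omega$, so that the right side is at most $c_1\tau^4n$. Both are absolute constants. An estimate of $\mathcal M$ within $c_1\tau^4n$ then gives an estimate of $\max H$ within $c_1n$, which is NP-hard by Lemma 7.

**Step 2: passing to the residual, for any $K\ge3$.** Write $K=j_1+j_2+j_3$ with each $j_a\ge\lfloor K/3\rfloor$, so that $K/j_a\le5$. Form an instance with $p=d=27n$ that contains $j_a$ copies of $X_a/j_a$ for $a=1,2,3$.

The aligned copies in group $a$ sum to $X_a$ times an average of orthogonal matrices. By convexity, the largest squared norm of the total sum is still $\mathcal M$. By (2),

$$
K^2\,\mathrm{OPT}=\sum_{a=1}^3\frac K{j_a}\|X_a\|^2-\mathcal M\ \le\ 5\sum_{a=1}^3\|X_a\|^2\ \le\ c_4n .
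$$

Set $\varepsilon_0=c_1\tau^4/(2c_4)$. A $(1+\varepsilon_0)$-approximation of $\mathrm{OPT}$ determines $\mathcal M$ within $c_1\tau^4n/2$.

**Step 3: rational entries.** Every matrix in the reduction has bounded operator norm and is obtained by arithmetic and square roots. All entries, and the number $b_3$, can therefore be computed to inverse-polynomial accuracy in polynomial time.

Replacing the $K$ inputs $X_k$ by $X_k'$ changes $\sqrt{\mathrm{OPT}}$ by at most $(\mathbb E\|X_k-X_k'\|^2)^{1/2}$. Rounding the entries within $1/(Kn^2)$ thus changes $K^2\,\mathrm{OPT}$ by $O(1)$. For large $n$, the unused error allowance $c_1\tau^4n/2$ absorbs this change. ∎

### S.3.3 Proofs of lemmas

*Proof of Lemma 7.* Let $A$ be the adjacency matrix of a graph as in Lemma 5, with $\nu$ vertices and edge set $E$.

*(a) One representation for each vertex.* Let $\ell$ be the smallest prime with $(2^\ell-2)/\ell\ge\nu$, and put $q=2^\ell$. Bertrand's postulate gives $q\le\nu^{O(1)}$. There are $(2^\ell-2)/\ell$ irreducible polynomials of degree $\ell$ over $\mathbb F_2$. Choose distinct ones $f_1,\dots,f_\nu$ by enumeration.

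Reduction modulo $f_j$ maps $\mathcal G$ onto $\mathrm{SL}_3(\mathbb F_q)$, which acts 2-transitively on the $q^2+q+1$ points of the projective plane. Let $\rho_j$ be the resulting orthogonal representation on real functions with mean zero, written in an orthonormal basis. Its dimension is $N=q^2+q$.

By 2-transitivity, the matrices commuting with the permutation action are spanned by the identity and the all-ones matrix. So only scalars commute with $\rho_j$, and $\rho_j$ is irreducible. The element $e_{12}(f_j)$ acts trivially in $\rho_j$ and nontrivially in $\rho_i$ for $i\ne j$. Hence these representations are pairwise inequivalent.

Put $n=\nu N$ and $P_a=\bigoplus_j\rho_j(\gamma_a)$. Each $P_a$ is an orthogonal involution and is therefore symmetric. By Schur's lemma, the matrices commuting with all $P_a$ are exactly

$$
D_x=\operatorname{diag}(x)\otimes I_N,\qquad x\in\mathbb R^\nu .
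$$

*(b) Rounding an orthogonal matrix to signs.* Let $U\in\mathrm O(n)$. Its projection onto $\{D_x\}$ is $D_{\bar x}$, where $\bar x_j=\operatorname{tr}(U_{jj})/N\in[-1,1]$. Let $x_j\in\{\pm1\}$ be the sign of $\bar x_j$, chosen arbitrarily when $\bar x_j=0$, and put $\Delta=\|U-D_x\|$. Then

$$
\Delta^2=2N\sum_j(1-|\bar x_j|)\le2N\sum_j(1-\bar x_j^2)=2\|U-D_{\bar x}\|^2 .
$$

Apply Lemma 6 to the conjugation action on $\mathbb R^{n\times n}$. Since $\|P_aUP_a-U\|^2=2n-2\operatorname{tr}(U^\top P_aUP_a)$, we obtain

$$
\sum_{a=1}^{12}\operatorname{tr}(U^\top P_aUP_a)\le12n-\frac\kappa4\Delta^2 . \tag{S.6}
$$

*(c) Encoding the cut.* Let $\bar A=\frac13A\otimes I_N$, so that $\|\bar A\|_{\rm op}\le1$. For $\delta\in(0,1]$, set

$$
A_a=B_a=P_a\quad(a\le12),\qquad A_{13}=-\delta\bar A,\qquad B_{13}=\bar A .
$$

For a sign vector $x$ that cuts $\operatorname{cut}(x)$ edges,

$$
-\operatorname{tr}(D_x\bar AD_x\bar A)=-\frac N9x^\top Ax=\frac N9\big(4\operatorname{cut}(x)-2|E|\big).
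$$

Also, $|\operatorname{tr}(U^\top\bar AU\bar A)-\operatorname{tr}(D_x\bar AD_x\bar A)|\le2\sqrt n\,\Delta$. Combine this with (S.6) and the bound $2\delta\sqrt n\,\Delta-\kappa\Delta^2/4\le4\delta^2n/\kappa$. Taking $U=D_x$ for the lower bound, we get

$$
0\ \le\ \max_UH(U)-12n-\frac{\delta N}9\big(4\operatorname{maxcut}-2|E|\big)\ \le\ \frac{4\delta^2n}\kappa .
$$

An estimate of $\max H$ within $c_1n$ thus gives the maximum cut within

$$
\Big(\frac{9c_1}{4\delta}+\frac{9\delta}\kappa\Big)\nu .
$$

This is at most $c_0\nu$ if $\delta\le\min\{1,\kappa c_0/18\}$ is a fixed positive rational and $c_1=2\delta c_0/9$. Lemma 5 completes the proof. ∎

*Proof of Lemma 8.* Define the $13\times13$ matrix

$$
\Omega_{ab}=\frac1{2ab(a+b)} .
$$

It is a diagonal rescaling of the Cauchy matrix $(1/(a+b))$, so it is invertible. Let $h=\max_b\sum_a|(\Omega^{-1})_{ba}|$, and set

$$
L_a=(A_a+I)^{1/2},\qquad M_b=\Big(hI-\sum_a(\Omega^{-1})_{ba}B_a\Big)^{1/2}.
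$$

Both arguments are positive semidefinite. With $h_a=h\sum_b\Omega_{ab}$, we have $\sum_b\Omega_{ab}M_b^2=h_aI-B_a$. For orthogonal $U$ it follows that

$$
-\sum_{a,b}\Omega_{ab}\|L_aUM_b\|^2=-\sum_a\operatorname{tr}\big(U^\top(A_a+I)U(h_aI-B_a)\big)=H(U)+b_0, \tag{S.7}
$$

where $b_0=\sum_a\big(\operatorname{tr}B_a-h_a\operatorname{tr}(A_a+I)\big)$ does not depend on $U$.

Divide $26n$ rows into 26 blocks of size $n$. Let $L$ have blocks $L_1,\dots,L_{13},0,\dots,0$, and let $M$ have blocks $0,\dots,0,M_1,\dots,M_{13}$. Their operator norms are bounded by absolute constants. Put

$$
S=\operatorname{diag}(1,\dots,13,1,\dots,13)\otimes I_n,\qquad R=\big(S^2-\tau^2LL^\top-\tau^2MM^\top\big)^{1/2}.
$$

For a small enough absolute constant $\tau_0$, the matrix $R$ is well defined and $\|\tau L\|_{\rm op}\le1$. Also $\tau^2MM^\top+R^2\preceq S^2$, which gives $\|[\tau M,R]\|_{\rm op}\le13$.

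We have

$$
W(U)W(U)^\top=S^2+\tau^2\Theta,\qquad\Theta=LUM^\top+MU^\top L^\top .
$$

The diagonal of $\Theta$ is zero, so $\|W(U)\|^2=\operatorname{tr}S^2=:b_1$. Moreover, $\|\Theta\|_{\rm op}\le\theta$ for an absolute constant $\theta$.

Consider $\phi(\zeta)=\operatorname{tr}\big((S^2+\zeta\Theta)^{1/2}\big)$, so that $\|W(U)\|_*=\phi(\tau^2)$. For complex $|\zeta|\le1/(4\theta)$, every eigenvalue of $S^2+\zeta\Theta$ lies within $1/4$ of the interval $[1,169]$. Thus $\phi$ is analytic on this disc, and $|\phi|\le14\cdot26n$ there. Reduce $\tau_0$ so that $\tau_0^2\le1/(8\theta)$. By Cauchy's estimates, the second-order Taylor polynomial of $\phi$ at 0 approximates $\phi(\tau^2)$ within $c_2\tau^6n$, uniformly in $U$.

It remains to compute this polynomial. We have $\phi'(\zeta)=\frac12\operatorname{tr}\big((S^2+\zeta\Theta)^{-1/2}\Theta\big)$, so $\phi'(0)=0$. Let $s_i$ be the diagonal entries of $S$. The divided-difference formula for the derivative of a matrix function (Bhatia, 1997, Section V.3) gives

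$$
\frac{\phi''(0)}2=-\frac14\sum_{i,j}\frac{\Theta_{ij}^2}{s_is_j(s_i+s_j)}=-\sum_{a,b}\Omega_{ab}\|L_aUM_b\|^2 .
$$

The second equality holds because the nonzero blocks of $\Theta$ are the matrices $L_aUM_b$ and their transposes. By (S.7), the lemma follows with $b_2=\operatorname{tr}S+\tau^4b_0$. ∎

*Proof of Lemma 9.* The last $n'$ columns of $O$ are orthonormal, and so are its last $n'$ rows. Hence

$$
\|O_{12}\|^2+\|O_{22}-I\|^2=\|O_{21}\|^2+\|O_{22}-I\|^2=2\xi^2 .
$$

Let $U$ be an orthogonal polar factor of $O_{11}$, whose singular values $\sigma_i$ lie in $[0,1]$. Then

$$
\|O_{11}-U\|^2=\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=\|O_{21}\|^2\le2\xi^2 .
$$

Adding the four blocks gives $\|O-\operatorname{diag}(U,I)\|^2\le6\xi^2$. ∎
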